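# A MORSE–SARD THEOREM FOR PROBABILITY FUNCTIONS OF SMOOTH INFINITE SYSTEMS WITH SEMIALGEBRAIC INDEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdifferential formulae for a probability function lead to Karush–Kuhn–Tucker conditions provided that the safety level is not a critical value. We ask how many safety levels can be critical. We consider $n$ decision variables, an elliptical random vector in $\mathbb R^m$, and inequalities indexed by a compact semialgebraic set of dimension $d$. The inequalities are convex in the random vector and hold strictly at its mean. If the data are of class $C^k$, $k\ge2$, and satisfy a growth condition, we prove that the Clarke critical values attained on a compact set have upper box dimension at most $2n(2m+1)(2d+1)/k$. No rank condition is imposed, and the constraint functions need not be definable. For fixed $d$, the order $nm$ of the smoothness required to obtain a null set is optimal. The conclusion can fail for polynomial inequalities indexed by a convergent sequence. The method also gives a Morse–Sard theorem for expected maxima of smooth, semialgebraically indexed families under smooth compactly supported densities.

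**Key words.** probability functions, chance constraints, semi-infinite programming, Morse–Sard theorem, constraint qualifications

**AMS subject classifications.** 90C15, 90C34, 49J52, 14P10

## 1. Introduction.

Let $g_t:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $t\in T$, be maps that are convex in the second argument, let $\xi$ be an elliptical random vector, and let $p$ be a safety level. The associated probability constraint on the decision $x$ is

$$\varphi(x):=\mathbb P(g_t(x,\xi)\le0\ \ \forall t\in T)\ge p.\tag{1.1}$$

Infinite index sets appear when an inequality must hold at all times, at all points of a domain, or for all parameters in an uncertainty set. The function $\varphi$ can be nonsmooth even for finitely many smooth inequalities [19]. Van Ackooij and Pérez-Aros [21] estimated its subdifferentials for general $T$, with optimality conditions as one of their aims. Further formulae are given in [11, 20].

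A subdifferential formula alone gives conditions of Fritz John type. To pass to Karush–Kuhn–Tucker (KKT) conditions one uses the qualification condition

$$0\notin\partial^{\mathtt C}\varphi(x)\quad\text{whenever }\varphi(x)=p,\tag{1.2}$$

where $\partial^{\mathtt C}$ is the Clarke subdifferential. For log-concave $\varphi$ this follows from a Slater condition (see, e.g., [11]). Without convexity in $x$, it is a condition on a set-valued integral at unknown points. However, $p$ is chosen by the user, who seldom cares about its last decimals. Can (1.2) always be secured by an arbitrarily small change of $p$? And does the answer, unlike the formulae of [21], depend on which compact set indexes the system?

Let us recall what is known for related functions. The use of Sard's theorem to obtain qualification conditions goes back to [17]. The Clarke critical values form a null set for minima of sufficiently smooth families over compact manifolds [2, 16], and for continuous selections of compactly indexed countable smooth families [1]. These results do not cover $\varphi$. It is an integral of minima, hence a minimum over an infinite-dimensional set of index selections.

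Definable Lipschitz functions have finitely many critical values [3]; see [4] for consequences in optimization. Bolte, Le, and Pauwels [5] applied this to expectations by means of the integration theorem of [8]. Their argument needs globally subanalytic integrands and densities, which excludes general $C^\infty$ data and the untruncated Gaussian density. For other nonsmooth expectations, a Sard property is usually taken as a hypothesis; see [10] and the discussion in [5, section 2.2].

Our contributions are the following. Put

$$\kappa:=2n(2m+1)(2d+1).\tag{1.3}$$

- Let $T$ be compact and semialgebraic of dimension at most $d$, and let the data be $C^k$ and satisfy a growth condition. On a compact set of decisions for which the mean of $\xi$ is strictly feasible, the critical values of $\varphi$ have upper box dimension at most $\kappa/k$. The estimate extends to nearly critical values (Theorem 4.3). For $k>\kappa$, KKT conditions therefore hold there for almost every safety level (Corollary 4.5).
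- We obtain a similar theorem for $x\mapsto\mathbb E\max_{t\in T}g_t(x,\xi)$, without convexity, when $\xi$ has a compactly supported $C^k$ density (Corollary 4.6).
- For $n\ge8$ and $m\ge2$, a whole interval of safety levels can be critical when the inequalities are polynomial and $T$ is a convergent sequence. By [1] this cannot happen for the corresponding maximum functions. We also show that the order $nm$ in (1.3) is optimal for fixed $d$, and that the order $nd$ is optimal for fixed $m\ge2$ (Theorem 5.2).

We follow Yomdin's principle that a function with good semialgebraic approximations has few critical values [25, 26]; see [14] for a recent development. The obstacle here is that integration destroys semialgebraicity. Quadrature does not suffice to repair this, because a sum of many algebraic functions can have exponentially large degree. We therefore approximate by *piecewise rational* functions, whose degrees merely add.

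Section 2 collects notation and tools. Section 3 constructs the approximations, and section 4 derives the estimates for critical values. Section 5 contains the counterexamples. One technical proof is deferred to the appendix.

## 2. Preliminaries.

### 2.1. Notation.

Throughout, $T\subset\mathbb R^N$ is nonempty and compact, $k\ge2$ is an integer, and $G(t,x,z):=g_t(x,z)$ is of class $C^k$ on $\mathbb R^N\times\mathbb R^n\times\mathbb R^m$. Finite systems correspond to $T=\{1,\dots,s\}$, which has dimension $0$. We write

$$g(x,z):=\max_{t\in T}g_t(x,z),\qquad M(x):=\{z: g(x,z)\le0\},\qquad D^\circ:=\{x:g(x,0)<0\}.$$

The convex hull of $T$ is $\operatorname{co}T$, and $a_+:=\max\{a,0\}$. The constant $C$ may change from line to line.

A function $\psi$ is *semiconcave* on an open convex set $U$ if $\psi-\Lambda\|\cdot\|^2$ is concave on $U$ for some $\Lambda\ge0$. It is then locally Lipschitzian, and $x^*\in\partial^{\mathtt C}\psi(x)$ if and only if

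$$\psi(y)\le\psi(x)+\langle x^*,y-x\rangle+\Lambda\|y-x\|^2\quad\forall y\in U.\tag{2.1}$$

For $\gamma\ge0$, the set of *$\gamma$-critical values* of $\psi$ on a set $\mathcal K$ is

$$E_\gamma(\psi,\mathcal K):=\{\psi(x):x\in\mathcal K,\ \operatorname{dist}(0,\partial^{\mathtt C}\psi(x))\le\gamma\}.$$

For bounded $E\subset\mathbb R$, let $\mathcal N(E,\gamma)$ be the least number of closed intervals of length $\gamma$ that cover $E$. The *upper box dimension* of $E$ is the infimum of those $\beta>0$ for which $\mathcal N(E,\gamma)=O(\gamma^{-\beta})$ as $\gamma\downarrow0$. If it is less than $1$, then $E$ is Lebesgue null.

### 2.2. Technical tools from semialgebraic geometry.

A subset of $\mathbb R^j$ has *complexity at most $b$* if $j\le b$ and it is a Boolean combination of sign conditions on at most $b$ polynomials of degree at most $b$. No bound is placed on the coefficients. The complexity of a function is that of its graph. We use four standard facts.

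**(F1)** A set defined by a fixed first-order formula from sets of complexity at most $b$ and arbitrary real constants has complexity bounded in terms of $b$ and the formula. This is the Tarski–Seidenberg theorem, with the coefficients treated as variables.

**(F2)** Let $F(w,y)$, $y\in[0,1]$, have complexity at most $b$, and let $r\ge1$. There are functions $0=a_0(w)\le\dots\le a_I(w)=1$ such that, on each interval $(a_{i-1}(w),a_i(w))$, the function $F(w,\cdot)$ is $C^r$ and $|\partial_y^rF(w,\cdot)|$ is monotone. Their number and complexities are bounded in terms of $b$ and $r$. This follows from the monotonicity theorem and (F1); see [22]. An indicator function is constant on each such interval.

**(F3)** If $P\ne0$ is a polynomial of degree at most $s\ge1$ on $\mathbb R^n$, then $\{P\neq0\}$ has at most $C(n)s^n$ connected components [23]. A system of $n$ equations of degree at most $s$ in $n$ unknowns has at most $s^n$ nondegenerate solutions (Bézout's theorem).

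**(F4)** A compact semialgebraic set of dimension at most $d$ meets $O(\delta^{-d})$ cubes of a grid of mesh $\delta\le1$ [26, Chapter 5].

DEFINITION 2.1. *A piecewise rational function of size $s\ge1$ is a function $R$ defined on $\{P\ne0\}\subset\mathbb R^n$, where $P\neq0$ is a polynomial of degree at most $s$, with the following property. On each connected component of $\{P\ne0\}$, it is a quotient of polynomials of degree at most $s$ whose denominator has no zero on that component.*

Inequalities involving $R$ are understood to hold where $R$ is defined. A linear combination or product of functions of sizes $s_1,\dots,s_j$ has size $s_1+\dots+s_j$.

The next lemma is close to Renegar's theorem that algebraic quantities can be approximated in $O(\log\log(1/\eta))$ arithmetic operations [15]. A direct proof is given in the appendix.

LEMMA 2.2. *Let $F:\mathbb R^n\to[-1,1]$ have complexity at most $b$, and let $0<\eta\le1/4$. There is a piecewise rational function $R$ of size $(\log_2(1/\eta))^{C(b)}$ with $|F-R|\le\eta$.*

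### 2.3. Elliptical distributions and the spherical-radial representation.

In this subsection each $g_t$, $t\in T$, is convex in $z$, and $\xi$ is elliptical with a $C^k$ density. After an affine change of $z$, which we make once and for all, the density is $f_\xi(z)=\theta(\|z\|^2)$. Then $\|\xi\|$ has density $f_{\mathcal R}(r)=c_mr^{m-1}\theta(r^2)$ and distribution function $F_{\mathcal R}$. For $x\in D^\circ$ and $v\in\mathbb S^{m-1}$ put

$$\rho_t(x,v):=\sup\{r\ge0:g_t(x,rv)\le0\}\in(0,\infty].$$

With $\mu_\zeta$ the uniform probability on the sphere, we have (see [21, section 2.5])

$$\varphi(x)=\int_{\mathbb S^{m-1}}\inf_{t\in T}F_{\mathcal R}(\rho_t(x,v))\,d\mu_\zeta(v).\tag{2.2}$$

When $M(x)$ is unbounded, a growth restriction is needed already for first-order results [18, 21]. We call $\omega:\mathbb R_+\to\mathbb R_+$ a *weight* if it is continuous, nondecreasing, and $\omega(r)\ge\max\{1,r\}$.

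DEFINITION 2.3. *The growth condition of order $k$ holds at $\bar x$ if either $M(\bar x)$ is bounded, or there are a neighborhood $U$ of $\bar x$ and a weight $\omega$ such that*

(i) *all partial derivatives of order at most $k$ of $G$ on $\operatorname{co}T\times U\times\mathbb R^m$, and of $f_\xi$ on $\mathbb R^m$, are bounded in absolute value by $\omega(\|z\|)$;*

(ii) *$\sup_{r\ge0}\omega(r)^q\,(f_{\mathcal R}(r)+|f_{\mathcal R}'(r)|)<\infty$ for every $q>0$.*

For Gaussian $\xi$ it suffices that these derivatives of $G$ are $O(e^{c\|z\|})$, uniformly on $\operatorname{co}T\times U$. This covers all inequalities that are polynomial in $z$ with $C^k$ coefficients.

Convexity and ellipticity enter the main proof only through the following routine proposition.

PROPOSITION 2.4. *Let the growth condition hold at $\bar x\in D^\circ$. Then $\varphi$ is semiconcave on an open ball $U$ around $\bar x$, and*

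$$\mathbb P(|g(x,\xi)|\le\varepsilon)\le C\varepsilon\quad\forall x\in U,\ \varepsilon>0.\tag{2.3}$$

*Proof.* Choose $U$ so that $g(\cdot,0)\le-\eta<0$ on $U$. Suppose first that $M(\bar x)$ is bounded. After shrinking $U$, the function $g$ has a positive lower bound on $U\times\{\|z\|=r_0\}$ for some $r_0$. By convexity the bound persists for $\|z\|\ge r_0$. We may thus multiply $f_\xi$ by a smooth radial cutoff equal to $1$ for $\|z\|\le r_0$; the total mass plays no role below. Then (i) and (ii) hold for any large enough weight. It therefore suffices to argue under (i) and (ii).

Fix $t$ and $v$. If $\rho=\rho_t(x,v)$ is finite, it is the only positive zero of $r\mapsto g_t(x,rv)$, and the slope there is at least $\eta/\rho\ge\eta/\omega(\rho)$. Hence $\rho_t(\cdot,v)$ is finite and $C^2$ near $x$. Implicit differentiation gives

$$\|\nabla_x\rho\|\le C\omega(\rho)^2,\qquad\|\nabla_x^2\rho\|\le C\omega(\rho)^6.$$

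By (ii), the Hessian of $e:=F_{\mathcal R}(\rho_t(\cdot,v))$ at such points is bounded by a constant $2\Lambda$ independent of $t,v,x$.

If $\rho_t(x,v)=\infty$, then $g_t(x,rv)<0$ for all $r$. Thus $e$ is continuous at $x$ and attains its maximum there. In both cases, the continuous function $e-\Lambda\|\cdot\|^2$ is locally touched from above at $x$ by an affine function. It is therefore concave on $U$. Infima and integrals preserve concavity, so (2.2) gives the first assertion.

Now let $\varepsilon\le\eta/2$, and suppose that $|g(x,r_iv)|\le\varepsilon$ for $r_1<r_2$. Convexity gives $-\varepsilon\le-\eta+(r_1/r_2)(\eta+\varepsilon)$, that is, $r_2/r_1\le(\eta+\varepsilon)/(\eta-\varepsilon)$. The set of such radii thus has radial measure at most

$$\sup_{r}\big(rf_{\mathcal R}(r)\big)\log\frac{\eta+\varepsilon}{\eta-\varepsilon}\le C\varepsilon.$$

Integration over $v$ proves (2.3), the case $\varepsilon>\eta/2$ being trivial. ∎

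## 3. Piecewise rational approximation of probability functions.

### 3.1. Integrals of semialgebraic functions.

We begin with one integrand of bounded complexity. The quadrature nodes will move with its singularities.

LEMMA 3.1. *Let $F:\mathbb R^n\times[0,1]^m\to[-1,1]$ have complexity at most $b$, let $\alpha>0$, and let $0<\eta\le1/4$. Then $x\mapsto\int_{[0,1]^m}F(x,z)\,dz$ is within $\eta$ of a piecewise rational function of size $C(b,\alpha)\eta^{-\alpha}$.*

*Proof.* Fix an integer $r>2m/\alpha$ and write $(x,z)=(w,y)$ with $y=z_m$. With $a_i=a_i(w)$ from (F2), put

$$\tilde F(w,\tau):=\sum_{i=1}^I(a_i-a_{i-1})\,F\big(w,a_{i-1}+\tau(a_i-a_{i-1})\big),\qquad0<\tau<1.$$

This function has bounded complexity, takes values in $[-1,1]$, and has the same integral over the last variable as $F$.

Suppose that $h\in C^r(0,1)$, $|h|\le1$, and $|h^{(r)}|$ is monotone. Take the $r$th difference of $h$ from $\tau$ with step $\min\{\tau,1-\tau\}/(2r)$, in the direction in which $|h^{(r)}|$ increases. The difference is at most $2^r$ in absolute value, so the mean value theorem bounds $|h^{(r)}(\tau)|$. Applying this to each summand gives

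$$|\partial_\tau^r\tilde F(w,\tau)|\le(4r)^r\min\{\tau,1-\tau\}^{-r}.\tag{3.1}$$

Consider the intervals $[2^{-i-1},2^{-i}]$, $1\le i\le\lceil\log_2(1/\eta)\rceil$, and their reflections about $1/2$. They cover $(0,1)$ up to a set of length at most $\eta$. Cut each into $\lceil\eta^{-1/r}\rceil$ equal pieces, and use the $r$-point Gauss rule on every piece. By (3.1) and Taylor's formula, the error on a piece is at most $C\eta$ times its length. We obtain at most $C\eta^{-2/r}$ nodes $\tau_l$ and weights $c_l>0$, independent of $w$, such that $\sum_lc_l\le1$ and

$$\Big|\int_0^1F(w,y)\,dy-\sum_lc_l\tilde F(w,\tau_l)\Big|\le C\eta\quad\forall w.$$

Each $\tilde F(\cdot,\tau_l)$ has values in $[-1,1]$ and complexity bounded in terms of $b$ and $r$. We can therefore repeat the construction on each of these functions separately. After $m$ rounds, the integral is within $C\eta$ of a combination of $C\eta^{-2m/r}$ such functions of $x$ alone, with positive weights of sum at most $1$. Apply Lemma 2.2 to each function, add the sizes, and replace $\eta$ by $\eta/C$. ∎

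### 3.2. Domains defined by many constraints.

In the next result it is essential that the exponent of $K$ does not depend on $b$. The first step of the proof is a version of the vertical decomposition of [6].

PROPOSITION 3.2. *Let $F,\alpha,\eta$ be as in Lemma 3.1, and let $S\subset\mathbb R^n\times[0,1]^m$ be an intersection of $K\ge1$ sets of complexity at most $b$. Then $x\mapsto\int\mathbf 1_S(x,z)F(x,z)\,dz$ is within $\eta$ of a piecewise rational function of size $C(b,\alpha)K^{2m+1}(K/\eta)^\alpha$.*

*Proof.* We claim that, for every $x$ and almost every $z$,

$$\mathbf 1_S(x,z)=\sum_{\nu=1}^{I}\mathbf 1_{B_\nu}(x)\,\mathbf 1_{S_\nu}(x,z),\qquad I\le CK^{2m},\tag{3.2}$$

where $S_\nu$ has complexity at most $C$, and $B_\nu$ is an intersection of at most $CK$ sets of complexity at most $C$.

For $m=0$ this is trivial. For $m\ge1$ write $(x,z)=(w,y)$ as before. Apply (F2) to the indicators of the $K$ sets, and enumerate all resulting functions as $a_1,\dots,a_{K'}$, with $K'\le CK$. For each pair $(i,i')$, let $B_{ii'}$ be the set of $w$ such that

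- $a_i(w)<a_{i'}(w)$, and no $a_j(w)$ lies strictly between these values;
- $i$ and $i'$ are the smallest indices at which these two values occur;
- $\{w\}\times(a_i(w),a_{i'}(w))$ lies in each of the $K$ sets.

By (F1), $B_{ii'}$ is an intersection of at most $CK$ sets of bounded complexity. For each $w$ and all but finitely many $y$,

$$\mathbf 1_S(w,y)=\sum_{i,i'}\mathbf 1_{B_{ii'}}(w)\,\mathbf 1_{\{a_i(w)<y<a_{i'}(w)\}}.$$

Applying the induction hypothesis to the at most $CK^2$ sets $B_{ii'}$ proves (3.2).

Outside the zero sets of its nonzero defining polynomials, $\mathbf 1_{B_\nu}$ is piecewise rational of size $CK$. Apply Lemma 3.1 to $\mathbf 1_{S_\nu}F$ with precision $\eta/I$ and exponent $\alpha/(2m)$. The resulting size is at most $C(K/\eta)^\alpha$. Multiplying and summing as in (3.2) completes the proof. ∎

### 3.3. Smooth data.

The following theorem uses neither convexity nor ellipticity. Put $\sigma:=m+d(2m+1)$, so that $\kappa=2n(1+2\sigma)$.

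THEOREM 3.3. *Let $T$ be compact and semialgebraic of dimension at most $d$. Let $G$ and $f:\mathbb R^m\to\mathbb R_+$ be of class $C^k$, and let $Q_0\subset\mathbb R^n$ be a closed cube. Assume that, for some weight $\omega$,*

1. *all partial derivatives of order at most $k$ of $G$ on $\operatorname{co}T\times Q_0\times\mathbb R^m$, and of $f$, are bounded in absolute value by $\omega(\|z\|)$;*
2. *$\int\omega(\|z\|)^qf(z)\,dz<\infty$ for every $q>0$;*
3. *$\int_{\{|g(x,\cdot)|\le\varepsilon\}}f(z)\,dz\le C\varepsilon$ for all $x\in Q_0$ and $\varepsilon>0$.*

*Put $\psi(x):=\int_{M(x)}f(z)\,dz$ and let $\alpha>0$. For all small $\varepsilon>0$, the cube $Q_0$ can be divided into at most $\varepsilon^{-n/k-\alpha}$ closed cubes of side at most $1$, on each of which $\psi$ is within $\varepsilon$ of a piecewise rational function of size $\varepsilon^{-\sigma/k-\alpha}$.*

*Proof.* Fix a small $a>0$. For small $\varepsilon$, choose $r_\varepsilon$ with $\omega(r_\varepsilon)=\varepsilon^{-a}$, so that $1\le r_\varepsilon\le\varepsilon^{-a}$. Assumption 2 with $q>1/a$ gives $\int_{\|z\|>r_\varepsilon}f\le\varepsilon$. Put

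$$\delta:=\varepsilon^{(1+(m+1)a)/k}.$$

Divide $Q_0$ into $O(\delta^{-n})$ cubes of side at most $\delta$, and let $Q$ be one of them. Grids of mesh $\delta$ cut the ball $\{\|z\|\le r_\varepsilon\}$ into convex pieces $Z_1,\dots,Z_L$ and cut $T$ into nonempty pieces $T_1,\dots,T_K$. All pieces have complexity bounded independently of $\varepsilon$. Moreover, using (F4),

$$L\le C\varepsilon^{-ma}\delta^{-m},\qquad K\le C\delta^{-d}.$$

Let $G_{jl}$ and $f_l$ be the Taylor polynomials of degree $k-1$ of $G$ and $f$ at points of $T_j\times Q\times Z_l$ and $Z_l$, respectively. On these sets the Taylor errors are at most $C\varepsilon^{-a}\delta^k=C\varepsilon^{1+ma}\le\varepsilon$. Define

$$S_l:=\bigcap_{j=1}^K\{(x,z)\in\mathbb R^n\times Z_l:G_{jl}(t,x,z)\le0\ \ \forall t\in T_j\}.$$

By (F1), this is an intersection of $K$ sets of bounded complexity. For $x\in Q$ and $z\in Z_l$, the statements $(x,z)\in S_l$ and $z\in M(x)$ are equivalent unless $|g(x,z)|\le\varepsilon$. By assumption 3,

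$$\Big|\psi(x)-\sum_{l=1}^L\int\mathbf 1_{S_l}(x,z)f_l(z)\,dz\Big|\le\varepsilon+C\varepsilon+Cr_\varepsilon^m\varepsilon^{1+ma}\le C\varepsilon\quad\forall x\in Q.$$

Rescale the grid cube containing $Z_l$ to $[0,1]^m$. Apply Proposition 3.2 to $F=\frac12\varepsilon^a\mathbf 1_{Z_l}f_l$, which is bounded by $1$, with precision $\eta=\varepsilon^{1+a}/L$. Since $K/\eta$ is bounded by a fixed power of $1/\varepsilon$, we can choose the exponent there so that the size is at most $CK^{2m+1}\varepsilon^{-a}$. The $l$th integral is then approximated within $2\varepsilon/L$.

Summing over $l$, we approximate $\psi$ on $Q$ within $C\varepsilon$ by a function of size

$$CLK^{2m+1}\varepsilon^{-a}\le C\delta^{-\sigma}\varepsilon^{-(m+1)a}.$$

It remains to take $a$ small in terms of $\alpha$ and to replace $\varepsilon$ by $\varepsilon/C$. ∎

## 4. Critical values of probability functions.

### 4.1. From uniform approximation to nearly critical values.

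The approximants of section 3 may be discontinuous, and we have no control of their gradients. A logarithmic barrier deals with both difficulties. The second step below adapts the talweg argument of D'Acunto and Kurdyka [9].

LEMMA 4.1. *Let $Q\subset\mathbb R^n$ be a closed cube of side at most $1$, let $\psi:Q\to\mathbb R$ be continuous, and let $0<\gamma\le1\le\Lambda$. Suppose that $|\psi-R|\le\gamma^2$ on $Q$, where $R$ is piecewise rational of size $s$. Let $A$ be the set of $x\in Q$ such that*

$$\psi(y)\le\psi(x)+\gamma^2+\Lambda\|y-x\|^2\quad\forall y\in Q.\tag{4.1}$$

*Then $\mathcal N(\psi(A),\gamma)\le C(n,\Lambda)s^{2n}$.*

*Proof. Step 1: reduction to a smooth function.* Take the polynomial $P$ of Definition 2.1. Multiply it by the $2n$ affine functions defining the facets of $Q$, and scale it so that $|P|\le1$ on $Q$. The set $\Omega:=Q\cap\{P\ne0\}$ is open in $\mathbb R^n$ and dense in $Q$. By (F3) it has at most $Cs^n$ components.

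Choose a finite set $Y\subset\Omega$ such that every $x\in Q$ has some $x_1\in Y$ with $\|x_1-x\|\le\gamma$ and $|\psi(x_1)-\psi(x)|\le\gamma^2$. Choose $\mu>0$ so small that $\mu\log|P|\ge-\gamma^2$ on $Y$, and put

$$W:=R+\mu\log|P|\quad\text{on }\Omega.$$

This function is smooth, satisfies $W\le\psi+\gamma^2$, and tends to $-\infty$ at the boundary of $\Omega$.

For $x\in A$, let $y$ maximize $W-2\Lambda\|\cdot-x\|^2$ over $\Omega$. Comparison with $x_1$, together with (4.1), gives

$$\psi(x)-5\Lambda\gamma^2\le W(y)-2\Lambda\|y-x\|^2\le\psi(x)+2\gamma^2-\Lambda\|y-x\|^2.$$

Hence $\|y-x\|^2\le7\gamma^2$, and

$$|W(y)-\psi(x)|\le9\Lambda\gamma^2,\qquad\|\nabla W(y)\|=4\Lambda\|y-x\|<\gamma_1:=11\Lambda\gamma.$$

Put $V:=\|\nabla W\|^2$. It now suffices to prove, for each component $\Omega_0$ of $\Omega$, that

$$\mathcal N(W(S),\gamma)\le Cs^n,\qquad S:=\{y\in\Omega_0:V(y)<\gamma_1^2\}.\tag{4.2}$$

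*Step 2: proof of (4.2).* On $\Omega_0$, the entries of $\nabla W$ are rational functions of degree at most $Cs$ with a common nonvanishing denominator. This bound does not depend on $\mu$. Apply (F3) to $P$ times the numerator of $\gamma_1^2-V$; if that numerator is zero, $S$ is empty. It follows that $S$ has at most $Cs^n$ components, so $W(S)$ is a union of at most $Cs^n$ intervals. We only need to show that its Lebesgue measure is at most $C\gamma s^n$.

By the classical Sard theorem, the smooth map

$$\Phi:\Omega_0\times\mathbb R\to\mathbb R^n,\qquad\Phi(y,\lambda):=\nabla V(y)-\lambda\nabla W(y),$$

has a regular value $u$ with $\|u\|\le\gamma_1^2/\sqrt n$. Then $\Gamma:=\Phi^{-1}(u)$ is a smooth curve, possibly empty or disconnected.

Almost every $c\in W(S)$ is a regular value of $W$. For such $c$, the set $\{y\in\Omega_0:W(y)=c\}$ is a compact hypersurface that meets $S$. Let $y_c$ minimize $V-\langle u,\cdot\rangle$ on it. Then $V(y_c)<2\gamma_1^2$, and Lagrange's rule gives $(y_c,\lambda)\in\Gamma$ for some $\lambda$. Consequently

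$$\operatorname{meas}W(S)\le\int_{\Gamma\cap\{V<2\gamma_1^2\}}|dW|\le\sqrt2\,\gamma_1\sum_{i=1}^n\int_\Gamma|dy_i|.$$

By the area formula, $\int_\Gamma|dy_i|=\int\#(\Gamma\cap\{y_i=c\})\,dc$, where $c$ ranges over an interval of length at most $1$. Almost every $c$ is a regular value of $y_i|_\Gamma$. The points counted are then nondegenerate solutions of $\Phi=u$ in the remaining $n$ unknowns. After clearing denominators, (F3) bounds their number by $Cs^n$. This proves (4.2). ∎

PROPOSITION 4.2. *In the setting of Theorem 3.3, suppose that $\psi$ is semiconcave on an open convex set containing $Q_0$. Then, for every $\beta>\kappa/k$,*

$$\mathcal N(E_\gamma(\psi,Q_0),\gamma)=O(\gamma^{-\beta})\quad\text{as }\gamma\downarrow0.$$

*Proof.* If $x^*\in\partial^{\mathtt C}\psi(x)$ and $\|x^*\|\le\gamma$, then (2.1) gives (4.1) with $\Lambda+1$ in place of $\Lambda$. Apply Theorem 3.3 with $\varepsilon=\gamma^2$, and Lemma 4.1 on each subcube. The total number of intervals is at most

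$$C\varepsilon^{-n/k-\alpha}\big(\varepsilon^{-\sigma/k-\alpha}\big)^{2n}=C\gamma^{-\kappa/k-2(2n+1)\alpha},$$

and $\alpha>0$ is arbitrary. ∎

### 4.2. The Morse–Sard theorem.

We can now answer the question of the introduction for semialgebraic index sets.

THEOREM 4.3. *Let $\xi\in\mathbb R^m$ be an elliptical random vector, normalized as in section 2.3, with a density of class $C^k$, $k\ge2$. Consider the probability function*

$$\varphi(x)=\mathbb P(g_t(x,\xi)\le0\ \ \forall t\in T),\qquad x\in\mathbb R^n,$$

*and a compact set $\mathcal K\subset\mathbb R^n$. Assume that*

1. *$T$ is a compact semialgebraic set of dimension at most $d$;*
2. *$(t,x,z)\mapsto g_t(x,z)$ is of class $C^k$, and is convex in $z$ for $t\in T$;*
3. *at each $x\in\mathcal K$, one has $g(x,0)<0$ and the growth condition of order $k$ holds.*

*Then for every $\beta>2n(2m+1)(2d+1)/k$ there is a constant $C$ such that*

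$$\mathcal N(E_\gamma(\varphi,\mathcal K),\gamma)\le C\gamma^{-\beta}\quad\forall\gamma\in(0,1].\tag{4.3}$$

*In particular, the Clarke critical values of $\varphi$ on $\mathcal K$ form a compact set of upper box dimension at most $\kappa/k$. This set is Lebesgue null if $k>\kappa$. It has box dimension zero if the assumptions hold for every $k$.*

*Proof.* By compactness, it suffices to prove (4.3) for a small cube $Q_0$ centered at a point $\bar x\in\mathcal K$. Take $f=f_\xi$, multiplied by the cutoff from the proof of Proposition 2.4 if $M(\bar x)$ is bounded. Then $\psi=\varphi$ near $\bar x$.

Assumption 1 of Theorem 3.3 is Definition 2.3(i). Assumption 2 follows from Definition 2.3(ii), because $\omega^qf_{\mathcal R}\le C\omega^{-2}$ is integrable. Proposition 2.4 supplies assumption 3 and semiconcavity. Proposition 4.2 now gives (4.3).

Finally, $E_0\subset E_\gamma$ for all $\gamma$, and $E_0(\varphi,\mathcal K)$ is compact because $\partial^{\mathtt C}\varphi$ has closed graph over $\mathcal K$. ∎

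*Remark 4.4.* Strict feasibility of the mean is a mild requirement at the usual safety levels [18, Proposition 3.11]. Suppose that $g(x,z)<0$ for some $z$, but $g(x,0)\ge0$. Then $0$ is not interior to $M(x)$, so $M(x)$ lies in a half-space through the origin and $\varphi(x)\le1/2$.

### 4.3. Optimality conditions and expected maxima.

Let $\mathcal X\subset\mathbb R^n$ be a convex polyhedron with normal cones $N_{\mathcal X}(x)$, and consider

$$\min\{f_0(x):x\in\mathcal X,\ \varphi(x)\ge p\}.\tag{4.4}$$

COROLLARY 4.5. *Let the assumptions of Theorem 4.3 hold with $\mathcal K\subset\mathcal X$ and $k>\kappa$. There is a compact null set $E$, of upper box dimension at most $\kappa/k$, with the following property. For every $p\notin E$, every $f_0\in C^1$, and every local minimizer $\bar x\in\mathcal K$ of (4.4), there is $\lambda\ge0$ such that*

$$0\in\nabla f_0(\bar x)-\lambda\,\partial^{\mathtt C}\varphi(\bar x)+N_{\mathcal X}(\bar x),\qquad\lambda(\varphi(\bar x)-p)=0.\tag{4.5}$$

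*Proof.* The set

$$E:=\{\varphi(x):x\in\mathcal K,\ \partial^{\mathtt C}\varphi(x)\cap N_{\mathcal X}(x)\neq\emptyset\}$$

is compact. A point $x$ in this definition lies in the relative interior of a face of $\mathcal X$, and $N_{\mathcal X}(x)$ is orthogonal to that face. By (2.1), $x$ is critical for the restriction of $\varphi$ to the affine hull of the face. A vertex contributes a single value. For every other face, Theorem 4.3 applies to the restriction, which has at most $n$ variables. This bounds the dimension of $E$.

If $p\notin E$, the multiplier of $f_0$ in Clarke's multiplier rule [7, Theorem 6.1.1] cannot vanish. This gives (4.5). ∎

The formula [21, (4.20b)] can be inserted in (4.5) to express it through the maps $g_t$. Estimate (4.3) also controls the multipliers. For $\mathcal X=\mathbb R^n$, it shows that $\lambda\le\|\nabla f_0(\bar x)\|/\gamma$ for all $p$ outside a set of measure at most $C\gamma^{1-\beta}$.

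COROLLARY 4.6. *Let $T$ be compact and semialgebraic of dimension at most $d$, and let $G$ be of class $C^k$, $k\ge2$, not necessarily convex in $z$. Let $\xi$ be any random vector in $\mathbb R^m$ with a compactly supported $C^k$ density. On each compact set, the Clarke critical values of*

$$H(x):=\mathbb E\max_{t\in T}g_t(x,\xi)$$

*have upper box dimension at most $2n(2m+3)(2d+1)/k$.*

*Proof.* Let $U$ be an open ball containing a given cube $Q_0$, and let $|g|\le b$ on $U\times\operatorname{supp}f_\xi$. Take a smooth compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-b,b]$. Consider the constraints $g_t(x,z)-y\le0$ and the function $f(z,y)=f_\xi(z)\chi(y)$ on $\mathbb R^{m+1}$.

The corresponding function $\psi$ equals a constant minus $H$ on $U$. Assumptions 1 and 2 of Theorem 3.3 hold for a large enough weight, since $f$ has compact support. Assumption 3 holds with $C=2$. The Hessians $\nabla_x^2g_t$ are bounded on $T\times U\times\operatorname{supp}f_\xi$, so $\psi$ is semiconcave. Apply Proposition 4.2. ∎

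## 5. The role of the index set and of smoothness.

Finite dimension of the decision space is necessary. Indeed, Kupka [13] constructed a smooth function $h$ on $\ell^2$ with critical values $[0,1]$, and one can take $g(x,z)=z-1-h(x)$ with a standard Gaussian variable.

To examine the other assumptions, we use a piecewise quadratic version of Whitney's example [24]. The idea of adding Cantor sets of critical values is Grinberg's [12]. In this section,

$$n\ge8,\qquad\vartheta:=9\cdot2^{-n}<1/27,\qquad U:=(-1,2)^n.$$

LEMMA 5.1. *There are a quadratic polynomial $q$, affine functions $\ell_j$ with $|\ell_j|\le2$ on $U$, and weights $w_j>0$ with the following properties. The indices $j$ are grouped into levels $l\ge1$. Level $l$ contains $O(2^l)$ indices, and their weights are $O(\vartheta^l)$. The function*

$$\Psi:=q-\sum_jw_j(\ell_j)_+^2$$

*is $C^1$, and every number in $[0,1]$ is its value at a critical point in $[0,1]^n$.*

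*Proof.* Put $B:=2^n$ and $h_l:=B^{-l}(B-2)/(B-1)$. The middle-third Cantor set $\mathcal C$ has $2^{l-1}$ gaps of length $3^{-l}$. To such a gap $(a,c)$, with midpoint $b$, attach the function

$$s\mapsto2\cdot9^lh_l\big[(s-a)_+^2-2(s-b)_+^2+(s-c)_+^2\big].$$

It equals $0$ for $s\le a$ and $h_l$ for $s\ge c$. Since $9^lh_l\le\vartheta^l$ and $2\vartheta<1$, the sum $\psi$ of these functions is $C^1$, and $\psi'=0$ on $\mathcal C$.

We have $h_l+\sum_{i\ge1}2^{i-1}h_{l+i}=B^{-l}$. Summing over the gaps to the left of a point of $\mathcal C$ therefore gives

$$\psi\Big(\sum_l2\epsilon_l3^{-l}\Big)=\sum_l\epsilon_lB^{-l},\qquad\epsilon_l\in\{0,1\}.$$

The function $\Psi(x):=\sum_{i=1}^n2^{i-1}\psi(x_i)$ has zero gradient on $\mathcal C^n$. Its values there are all base-$B$ expansions, so they fill $[0,1]$.

Finally, write $(s-a)_+^2=(s-a)^2-(a-s)_+^2$, and likewise for $c$. The full squares have summable coefficients and add up to a quadratic polynomial $q$. ∎

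THEOREM 5.2. *Let $n\ge8$. In each of the following situations there is a system of inequalities, convex in $z$, with $g(x,0)<0$ and $M(x)$ bounded for $x\in U$, and an elliptical distribution with a $C^\infty$ density, such that the critical values of $\varphi$ on $[0,1]^n$ contain a nondegenerate interval.*

1. *$m\ge2$, the set $T$ is a convergent sequence together with its limit, and $G$ is a polynomial that is affine in $z$.*
2. *$m\ge2$, $T=[0,1]^d$, and $G$ is of class $C^k$, for any given $2\le k\le d(n-7)/5$.*
3. *$m\ge3$, the set $T$ is finite, and $G$ is of class $C^k$, for any given $2\le k\le(m-2)(n-5)/2$.*

*Proof.* In each case we construct uniformly bounded sets $M(x)$ with

$$\operatorname{vol}M(x)=c_0+c_1\Psi(x)\quad\forall x\in U,\qquad c_1>0.\tag{5.1}$$

It then suffices to take a smooth radial density that is a positive constant on a ball containing these sets. Below, $\tau>0$ is a sufficiently small constant.

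*Case 1.* We may take $m=2$, since further coordinates can be confined to $[-1,1]$. For $j$ of level $l$, put $r_j:=c\vartheta^{l/3}$. For small $c>0$, place intervals $I_j=[s_j-r_j,s_j+r_j]$ end to end in $(0,1/2]$, so that they approach $0$ as the level increases. Then $s_j=O((2\vartheta^{1/3})^l)$.

Let $L_a(s):=2+a^2-2as$ be the tangent to the parabola $2-s^2$ at $a$. Let $u$ be the minimum of the $L_a$ over $a\in\{0\}\cup\{s_j\pm r_j\}_j$. Since $L_a(s)=2-s^2+(s-a)^2$, we have

$$u(s)\le L_{s_j}(s)+r_j^2-2r_j|s-s_j|,\quad\text{with equality on }I_j.\tag{5.2}$$

Put $b_j:=(2\tau r_jw_j)^{1/2}$. As $w_j=O(r_j^3)$, we have $b_j\le r_j^2$ for small $\tau$. Consider the system

$$\pm z_1\le1,\qquad z_2\ge-1-\tfrac\tau2q(x),\qquad z_2\le L_a(z_1),\qquad z_2\le L_{s_j}(z_1)+r_j^2-b_j\ell_j(x),$$

where $a$ and $j$ run over all the values above. For $x\in U$, the origin satisfies these inequalities with a uniform margin.

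By (5.2), the $j$th inequality of the last group removes from the region below $u$ a triangle lying over $I_j$. Its area is

$$\int_{\mathbb R}\big(b_j\ell_j(x)-2r_j|s|\big)_+\,ds=\frac{b_j^2\,\ell_j(x)_+^2}{2r_j}=\tau w_j\ell_j(x)_+^2.$$

The lower boundary contributes $\tau q(x)$, so (5.1) holds.

Index each inequality by its vector $t$ of coefficients. Then $G$ is a polynomial, linear in $t$ and affine in $z$. Let $t_\infty$ represent $z_2-2\le0$. Level $l$ contributes $O(2^l)$ vectors at distance $O((2\vartheta^{1/3})^l)$ from $t_\infty$, and we assign the finitely many others to level $1$. Thus $T$ has the required form.

For the remaining cases, note that cubes with sufficiently small total volume can be packed in a unit cube: round their sides up to powers of $2$ and place them in decreasing order. In any dimension $e\ge1$, we can therefore assign to the $O(2^l)$ indices of level $l$ nonoverlapping cubes of volume $c'3^{-l}$ in $[0,1]^e$. Let $\chi_j$ be a rescaled copy of a fixed smooth bump, supported inside the $j$th cube, with values in $[0,1]$ and maximum $1$. Then $\|\chi_j\|_{C^k}=O(3^{lk/e})$. A series of functions with disjoint supports converges in $C^k$ if their $C^k$ norms tend to zero.

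*Case 2.* Take $e=d$, and enumerate the indices from Case 1 other than $t_\infty$ as $t_j$. Put

$$\pi(s):=t_\infty+\sum_j\chi_j(s)(t_j-t_\infty).$$

This map is $C^k$ if $2\vartheta^{1/3}3^{k/d}<1$, that is, if $72\cdot27^{k/d}<2^n$. This holds for $k\le d(n-7)/5$. The image of $[0,1]^d$ under $\pi$ contains the index set of Case 1 and lies in its convex hull. Since $G$ is linear in $t$, the inequalities $g_{\pi(s)}\le0$, $s\in[0,1]^d$, define the same sets $M(x)$.

*Case 3.* Take $e=m-2$, and write $z=(z',z_m)$ and $z'=(z_1,y)$ with $y\in\mathbb R^{m-2}$. Let $\chi_0$ be a smooth compactly supported function equal to $1$ on $U\times[-1,1]$, and put

$$h(x,z'):=\chi_0(x,z_1)\sum_j\frac{2w_j}{\int\chi_j}\,\chi_j(y)\big(\ell_j(x)-z_1-1\big).$$

The terms of level $l$ have $C^k$ norm $O\big((3\vartheta\cdot3^{k/(m-2)})^l\big)$. Hence $h$ is $C^k$ if $27\cdot3^{k/(m-2)}<2^n$, which holds for $k\le(m-2)(n-5)/2$. Consider the finite system

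$$\pm z_i\le1\ \ (i<m),\qquad z_m\ge-1-2^{1-m}\tau q(x),$$

$$z_m+\|z'\|^2\le m,\qquad z_m+\|z'\|^2+\tau h(x,z')\le m.$$

For small $\tau$, all these inequalities are convex in $z$ and hold strictly at the origin. Since the $\chi_j$ have disjoint supports,

$$\int_{[-1,1]^{m-1}}h(x,z')_+\,dz'=\sum_j2w_j\int_0^2(\ell_j(x)-s)_+\,ds=\sum_jw_j\ell_j(x)_+^2.$$

This gives (5.1). ∎

Let $k^*(n,m,d)$ be the least $k\ge2$ for which the assumptions of Theorem 4.3 always imply that the critical values on $\mathcal K$ form a null set. For $n\ge8$ and $m\ge3$, Theorems 4.3 and 5.2 give

$$\max\Big\{\frac{(m-2)(n-5)}2,\ \frac{d(n-7)}5\Big\}<k^*(n,m,d)\le2n(2m+1)(2d+1)+1.\tag{5.3}$$

## Concluding remarks.

For sufficiently smooth systems satisfying the assumptions of Theorem 4.3, the qualification condition (1.2) holds on $\mathcal K$ for an open set of safety levels of full measure. Compactness of the index set, which suffices for the subdifferential formulae, does not suffice for this conclusion. The required smoothness is of order $nm$ already for finite systems, whereas the classical Morse–Sard theorem needs only $n$ derivatives. We have not determined the exact value of $k^*$, and (5.3) leaves a gap when $m$ and $d$ grow together.

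## Appendix A. Proof of Lemma 2.2.

Put $L:=\log_2(1/\eta)\ge2$. We first prove a statement about roots.

*Claim.* Let $A(x,y)\ne0$ be a polynomial of degree at most $b'$ on $\mathbb R^n\times\mathbb R$, and let $H\ge1$. There are a list $\mathcal L$ of rational functions of $x$ and a polynomial $P\ne0$ such that, whenever $P(x)\neq0$,

- $A(x,\cdot)$ is not identically zero, and no denominator in $\mathcal L$ vanishes at $x$;
- every root of $A(x,\cdot)$ in $[-H,H]$ is within $\eta$ of $q(x)$ for some $q\in\mathcal L$.

The length of $\mathcal L$, the degrees of its members, and the degree of $P$ are at most $L^{C(b',H)}$.

We use induction on the degree $\nu$ of $A$ in $y$. If $\nu\le1$, take for $P$ the leading coefficient, and put the root in $\mathcal L$ if there is one.

Let $\nu\ge2$, and denote $y$-derivatives by primes. Apply the induction hypothesis to $A'$ and $A''$, with $H+1$ and $\eta/2$. Let $P_0$ be the product of the two resulting polynomials. Let $\mathcal L_0$ be the union of the two lists and the zero function.

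Fix $x$ with $P_0(x)\ne0$ and a root $y^*\in[-H,H]$ of $A(x,\cdot)$. Let $\Delta$ be the minimum of $1$ and the distance from $y^*$ to the real roots of $(A'A'')(x,\cdot)$. If $\Delta\le\eta/2$, a member of $\mathcal L_0$ is already within $\eta$ of $y^*$. Suppose that $\Delta>\eta/2$. Then some $q\in\mathcal L_0$ satisfies

$$|q(x)-y^*|\le2H\Delta,\tag{A.1}$$

where we use $q=0$ if $\Delta=1$.

On $(y^*-\Delta,y^*+\Delta)$, the function $|A'(x,\cdot)|$ is positive and monotone. So each $y$ with $|y-y^*|<\Delta/2$ is an endpoint of an interval of length $\Delta/2$ on which $|A'(x,\cdot)|\le|A'(x,y)|$. Markov's inequality for polynomials gives

$$|A''(x,y)|\le\lambda|A'(x,y)|,\qquad\lambda:=4\nu^2/\Delta.$$

Let $|y-y^*|\le1/(4\lambda)$, and let $y^+:=y-A(x,y)/A'(x,y)$ be the Newton iterate. For some $\tilde y$ between $y$ and $y^*$,

$$|y^+-y^*|=|y-y^*|\,\Big|1-\frac{A'(x,\tilde y)}{A'(x,y)}\Big|\le|y-y^*|\big(e^{\lambda|y-y^*|}-1\big)\le2\lambda|y-y^*|^2.$$

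Hence $J:=\lceil\log_2L\rceil$ Newton steps from $y$ are well defined and end within $2^{-2^J}\le\eta$ of $y^*$.

A suitable starting point is the value at $x$ of one of the functions

$$q+\frac{j\,2^{-i}}{16\nu^2},\qquad q\in\mathcal L_0,\quad i,j\in\mathbb Z,\quad0\le i\le L+2,\quad|j|\le64H\nu^2.\tag{A.2}$$

To see this, choose $i$ with $2^{-i}\le\Delta<2^{1-i}$ and use (A.1).

Now perform $J$ Newton steps from each function in (A.2), in the field of rational functions of $x$. Discard every run that requires division by the zero function. The successful run found above is not discarded, because its divisors are nonzero at $x$. Each step multiplies the degree by at most a constant, so $J$ steps multiply it by at most $L^C$. Add the final iterates to $\mathcal L_0$, and multiply $P_0$ by their denominators. This proves the claim.

We turn to the lemma. Let $A$ be the product of the nonzero polynomials that describe the graph of $F$. The graph has empty interior, so $A(x,F(x))=0$ for all $x$. Take $\mathcal L$ and $P$ from the claim with $H=1$.

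By (F1), the set $\{(x,y):|y-F(x)|\le\eta\}$ is described by the signs of boundedly many polynomials $B_i$ of bounded degree. Multiply $P$ by the numerators of all nonzero rational functions $B_i(x,q(x))$, $q\in\mathcal L$. Its degree remains at most $L^C$. On each component of the new set $\{P\ne0\}$, all these functions have constant sign. Thus a member $q\in\mathcal L$ that satisfies $|q-F|\le\eta$ at one point of a component does so throughout it. Define $R$ to be such a member on each component. ∎
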